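# CHRISTOFFEL FUNCTIONS AND MINIMAX RATES FOR INVERSE PROBLEMS WITH POLYNOMIAL EIGENFUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study inverse problems in white noise whose singular values decay polynomially and whose singular functions are the orthogonal polynomials of a probability measure $\mu$ on $\mathbb R^d$. We express the best power of the noise level attainable under $L^p(\mu)$ loss by an explicit formula, in which $\mu$ enters only through its Christoffel function. For Littlewood–Paley Besov balls with integrability index $2\le\pi\le p<\infty$, which include the Sobolev ellipsoids, the formula holds for every $\mu$ with finite moments and infinite support. No doubling condition and no localized frame are needed. For doubling measures on convex bodies, and Besov balls defined by polynomial approximation, it holds for all $\pi\ge1$ and $1\le p<\infty$ under the usual embedding condition. In the first setting no system of orthogonal polynomials has a better exponent than deconvolution in the same dimension. For the uniform measure on a convex body, the boundary of the regular zone does not depend on the body, and polytopes are the hardest case.

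*Key words and phrases:* statistical inverse problems, minimax estimation, orthogonal polynomials, Christoffel function, convex bodies.

## 1. Motivation

An unknown function $f$ is observed through

$$Y(v)=(Kf,v)_V+\varepsilon\xi(v),\qquad v\in V, \tag{1}$$

where $K$ is a linear operator with values in a Hilbert space $V$, and $\xi$ is a Gaussian white noise on $V$. When the loss and the smoothness are both measured in $L^2$, the minimax rate depends only on the singular values of $K$. For other losses the singular functions matter as well.

Willer (2009) established this for Jacobi polynomials. His lower bounds match, up to logarithms, the upper bounds of Kerkyacharian, Petrushev, Picard and Willer (2007). The rates differ from those of deconvolution, even for the Lebesgue weight, and he attributed the difference to the polynomial structure of the problem.

We ask which feature of a polynomial eigenbasis determines the rate. Let $\kappa_n$ be the sum of the squares of the orthonormal polynomials of degree at most $n$, so that $1/\kappa_n$ is the Christoffel function. Let $w(x)$ be the growth exponent of the $L^{1/x}(\mu)$ norm of $\kappa_n^{1/2}$, suitably extended to $x<0$. Consider smoothness $s$ in $L^\pi$, loss in $L^p$ and degree of ill-posedness $\nu$. Under either of the assumptions (A) and (B) of Section 2.1, we prove that the best exponent of $\varepsilon$ is the supremum of the numbers $\theta$ such that

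$$\theta\,(\nu+w(x))\le(1-\theta)s,\qquad\text{where }\ \frac{1-\theta}{\pi}+\theta x=\frac1p .$$

Assumption (A) requires $2\le\pi\le p<\infty$, but no regularity of the measure.

### 1.1 Place of the results in inverse problems theory

The known $L^p$ rates rest on localized bases or frames adapted to the operator. Wavelets serve for homogeneous operators (Donoho (1995)), for deconvolution (Johnstone, Kerkyacharian, Picard and Raimondo (2004)) and for operators with a spatial singularity (Pensky (2013)). The needlets of Petrushev and Xu (2005) serve for Jacobi-type problems. Needlets on the ball were applied to the Radon transform by Kerkyacharian, Kyriazis, Le Pennec, Petrushev and Picard (2010), who found a change of rate at $p=4$, and by Kerkyacharian, Le Pennec and Picard (2012). Cleanthous et al. (2020) use heat kernel frames for density estimation on metric spaces.

The localization of such systems comes from explicit formulas or from heat kernel bounds. For general orthogonal polynomials it has to be assumed, as in Xu (2024). To our knowledge, the $L^p$ exponents were not known for general doubling weights on an interval, or for the uniform measure on a general polytope. Our results cover these cases, and under (A) they also cover measures with atoms, singular parts or irregular supports.

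### 1.2 Main tools

For the upper bound we threshold each dyadic block of the data point by point, at a level proportional to $\kappa_n^{1/2}$. This combines ideas of Donoho, Johnstone, Kerkyacharian and Picard (1995) and of Lepski, Mammen and Spokoiny (1997).

The difficulty lies in the lower bound, since localized hypotheses are no longer available. Our substitute is Theorem 6, which holds for every measure. Roughly, if $\kappa_n$ and $\kappa_{2n}$ are of order $t$ on a set of measure at least $m/t$, then some space of polynomials of dimension about $m$ concentrates on a set of measure about $m/t$. The proof is a trace computation with the normalized square of the reproducing kernel, a kernel which comes from the work of Nevai (1986).

For convex bodies we use three theorems of Dai and Prymak (2024) on the metric of Dubiner (1995). We add a sharp bound for $\int\kappa_n^2$. It is proved by integrating the Hessian determinant of a logarithmic Laplace transform, a device used in another context by Klartag (2006).

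Section 2 gives the model and the results, and Section 3 states the properties of polynomials that we need. Section 4 proves the rate formula. The appendix contains the remaining proofs.

## 2. Main results

### 2.1 Model and assumptions

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite moments and infinite support. Functions are considered on the support of $\mu$, and $\|\cdot\|_q$ is the (quasi-)norm of $L^q(\mu)$. Let $\Pi_n$ be the space of real polynomials of total degree at most $n$, and let $U$ be the closure of $\bigcup\Pi_n$ in $L^2(\mu)$. We write $\mathrm{proj}_n$ for the orthogonal projection onto $\Pi_n\ominus\Pi_{n-1}$, with $\Pi_{-1}=\{0\}$.

**The operator.** We assume that $K:U\to V$ satisfies, for some $\nu\ge0$,

$$\|Kf\|_V^2\asymp\sum_{n\ge0}(1+n)^{-2\nu}\|\mathrm{proj}_nf\|_2^2,\qquad f\in U. \tag{2}$$

This holds when orthonormal polynomials of $\mu$ diagonalize $K^*K$, with singular values of order $(1+n)^{-\nu}$ in degree $n$.

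**The Christoffel function.** Let $L_n(y,z)$ be the reproducing kernel of $\Pi_n$ in $L^2(\mu)$, and let

$$\kappa_n(y)=L_n(y,y)=\max\{P(y)^2:P\in\Pi_n,\ \|P\|_2=1\}.$$

Then $1\le\kappa_n\le\kappa_{n+1}$ and $\int\kappa_n\,d\mu=\dim\Pi_n$. We set

$$W_n(x)=\begin{cases}\|\kappa_n^{1/2}\|_{1/x},&x>0,\\ \|\kappa_n\|_\infty^{1/2-x},&x\le0,\end{cases}\qquad\quad w(x)=\limsup_{n\to\infty}\frac{\log W_n(x)}{\log n}\in[0,\infty].$$

**The smoothness classes.** Fix any function $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\Lambda_0=\mathrm{proj}_0$ and

$$\Lambda_j=\sum_n\big(\varphi(n/2^j)-\varphi(n/2^{j-1})\big)\,\mathrm{proj}_n,\qquad j\ge1.$$

For $s,M>0$ and $1\le\pi,r\le\infty$ we consider

$$B^s_{\pi,r}(M)=\Big\{f\in U:\ \big\|(2^{js}\|\Lambda_jf\|_\pi)_{j\ge0}\big\|_{\ell^r}\le M\Big\},$$

$$A^s_{\pi,r}(M)=\Big\{f\in U:\ \|f\|_\pi+\big\|(2^{js}\,\mathrm{dist}_{L^\pi(\mu)}(f,\Pi_{2^j}))_{j\ge0}\big\|_{\ell^r}\le M\Big\}.$$

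For $\pi=r=2$ both norms are equivalent to the Sobolev norm of the eigenbasis. For Jacobi weights the second is equivalent to the needlet norm used by Willer (see the appendix of Kerkyacharian et al. (2007)).

**Convex bodies.** After an affine map, a convex body $\Omega\subset\mathbb R^d$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. We always use this normalization. Put

$$\ell_u(y)=\max_{z\in\Omega}u\cdot(z-y),\qquad \rho(y,z)=\max_{|u|=1}\big|\ell_u(y)^{1/2}-\ell_u(z)^{1/2}\big| .$$

Then $\rho$ is a metric on $\Omega$, and $B(z,h)$ denotes its closed balls. On $[-1,1]$ it is equivalent to $|\arccos y-\arccos z|$. A measure with support $\Omega$ is *doubling* if $\mu(B(z,2h))\le C\mu(B(z,h))$ for all $z$ and $h$.

We work under one of the following assumptions on $\mu$, the class $\mathcal F$ and the loss.

* **(A)** $\mu$ is arbitrary, $\mathcal F=B^s_{\pi,r}(M)$, and $2\le\pi\le p<\infty$.
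* **(B)** $\mu$ is doubling on a convex body, $\mathcal F=A^s_{\pi,r}(M)$, $1\le\pi\le\infty$, $1\le p<\infty$, and $s>2w(0)(\frac1\pi-\frac1p)$.

The last inequality ensures that $\mathcal F$ is bounded in $L^p(\mu)$. Constants $c,C$ may depend on the model and on the fixed parameters, but not on $\varepsilon$ or on the degree.

### 2.2 Minimax rates

The minimax risk and its exponent are

$$R_\varepsilon=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p},\qquad \zeta=\sup\{\theta>0:\ R_\varepsilon=O(\varepsilon^\theta)\text{ as }\varepsilon\to0\},$$

with $\sup\emptyset=0$. For $0<\theta<s/(s+\nu)$ we define $x_\theta\in\mathbb R$ and $\gamma_\theta>0$ by

$$\frac{1-\theta}\pi+\theta x_\theta=\frac1p,\qquad \theta(\nu+\gamma_\theta)=(1-\theta)s. \tag{3}$$

The next two theorems show that, up to logarithms, a rate of convergence is equivalent to a moment bound for $\kappa_n$.

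**Theorem 1.** *Assume (A) or (B), and let $0<\theta<s/(s+\nu)$. If $W_n(x_\theta)=O(n^{\gamma_\theta})$, then $R_\varepsilon=O\big(\varepsilon^\theta\log^{3/2}(1/\varepsilon)\big)$.*

**Theorem 2.** *Assume (A) or (B), and let $0<\theta<s/(s+\nu)$. If $R_\varepsilon=O(\varepsilon^\theta)$, then $W_n(x_\theta)=O\big(n^{\gamma_\theta}(\log n)^{\max(x_\theta,0)}\big)$.*

Their proofs give our main result.

**Theorem 3.** *Under (A) or (B),*

$$\zeta=\sup\Big\{\theta\in\Big(0,\frac s{s+\nu}\Big):\ w(x_\theta)\le\gamma_\theta\Big\}. \tag{4}$$

*In each of the two settings there is an estimator, independent of $s,\pi,r,M$ and $p$, whose maximal risk is $O(\varepsilon^\theta)$ for all $0<\theta<\zeta$.*

We do not determine the exact logarithmic factors. Also, $\zeta$ is the best exponent valid for all small $\varepsilon$, so the lower bound contained in (4) holds along a sequence of noise levels. Under (B), inequality (14) below gives lower bounds for every $\varepsilon$.

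Some restriction on $\pi$ is necessary in (A). For the Gaussian measure, $B^s_{\infty,r}(M)$ contains only constants. Then $\zeta=1$, which contradicts (4) when $\nu>0$.

### 2.3 Comparison with deconvolution and with Jacobi-type problems

In the classical examples, $w$ is a maximum of finitely many affine functions $a-bx$. Formula (4) then gives the minimum of the corresponding numbers

$$\zeta(a,b)=\frac{\big[s-b(\frac1\pi-\frac1p)\big]_+}{\big[s+\nu+a-\frac b\pi\big]_+},$$

where a term with zero denominator is omitted.

Periodic deconvolution in dimension $k$ corresponds to the uniform measure on the torus $(S^1)^k\subset\mathbb R^{2k}$. There $\kappa_n$ is constant and $w(x)=\max\{\frac k2,\frac k2-kx\}$. This gives the regular exponent $\zeta(\frac k2,0)$ and the sparse exponent $\zeta(\frac k2,k)$.

For the Jacobi weight with parameters $\alpha,\beta>-1/2$, Lemma 2 below gives

$$w(x)=\max\{\tfrac12,\ (1+\alpha)(1-2x),\ (1+\beta)(1-2x)\}.$$

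We recover the three exponents of Willer (2009). He observed that deconvolution is a limiting case of the Jacobi family. It is in fact extremal among all polynomial systems. Recall that $\dim\Pi_n\asymp n^k$, where $k$ is the dimension of the Zariski closure of the support of $\mu$.

**Corollary 1.** *Under (A), $\zeta\le\min\{\zeta(\frac k2,0),\zeta(\frac k2,k)\}$. Equality holds for all $s>0$ and $2\le\pi\le p<\infty$ if and only if $\|\kappa_n\|_\infty=n^{k+o(1)}$.*

*Proof.* Under (A) we have $x_\theta\le1/2$. On $[0,1/2]$, $w(0)\ge w(x)\ge w(1/2)=k/2$. For $x\le0$, $w(x)=w(0)(1-2x)$. This gives the inequality, and equality when $w(0)=k/2$. Conversely, take $\pi<p$ and $s$ slightly larger than $k(\frac1\pi-\frac1p)$. The sparse exponent is then small and corresponds to a negative $x_\theta$, so equality forces $w(0)=k/2$. ∎

For instance, every measure on $[-1,1]$ which dominates a positive multiple of the arcsine law has the exponents of deconvolution under (A), whatever its singular part.

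The polynomial structure is essential in Theorem 2. Suppose that the eigenfunctions are instead $1$ and the Rademacher functions, and that $U$ is their closed span. The sums of squares are still constant and of order $n$. But all the $L^q$ norms with $q<\infty$ are equivalent on $U$, so there is no sparse zone.

The function $w$ can be computed from the masses of balls, even without doubling.

**Theorem 4.** *Let $\mu$ be carried by a convex body $\Omega$, with $\mu(B(z,h))\ge ch^D$ for some $D$, all $z\in\Omega$ and all $h\le1$. Then for $0<x\le1/2$,*

$$w(x)=x\,\limsup_{h\to0}\frac{\log\sup_Z\sum_{z\in Z}\mu(B(z,h))^{1-1/(2x)}}{\log(1/h)},$$

*where $Z$ runs over the $h$-separated subsets of $(\Omega,\rho)$. Moreover*

$$2w(0)=\limsup_{h\to0}\frac{\log\inf_z\mu(B(z,h))}{\log h}.$$

Under (A), the exponent for such a measure is therefore determined by its multifractal $L^q$ spectrum for $q\le0$. As an example, let $\mu$ be the law of the cosine of a random fraction of a half turn, whose binary digits are independent and equal to $1$ with probability $a\in(0,1/2)$. This measure is not doubling. Comparing balls with dyadic arcs gives

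$$w(x)=x\log_2\big(a^{1-1/(2x)}+(1-a)^{1-1/(2x)}\big),\qquad 0<x\le1/2 .$$

Here $w$ is not piecewise affine, and $w(x)>1/2$ for $x<1/2$. Under (A), the regular exponent is never attained when $p>2$.

### 2.4 Application to convex bodies

For the uniform measure, which is doubling, the shape of the body is the only source of inhomogeneity. It affects the rates outside the regular zone, but not the boundary of that zone.

**Theorem 5.** *Let $\mu$ be the uniform probability measure on a convex body $\Omega\subset\mathbb R^d$. Then*

$$\int\kappa_n^2\,d\mu\le C_d\,n^{2d}(\log n)^d,\qquad n\ge2. \tag{5}$$

*Under (A) or (B), we have $\zeta=s/(s+\nu+d/2)$ if and only if*

$$s\Big(\frac1p-\frac14\Big)\ge\Big(\nu+\frac d2\Big)\Big(\frac1\pi-\frac1p\Big). \tag{6}$$

*Whether or not (6) holds,*

$$\min\big\{\zeta(\tfrac d2,0),\,\zeta(d,2d)\big\}\ \le\ \zeta\ \le\ \min\big\{\zeta(\tfrac d2,0),\,\zeta(\tfrac{d+1}2,2),\,\zeta(\tfrac{d+1}2,d+1)\big\}.$$

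*The left inequality is an equality for every polytope. The right one is an equality whenever $\Omega$ is a union of Euclidean balls of a fixed radius.*

For $\pi=p$, condition (6) reads $p\le4$. Thus the threshold known for the interval and the ball is the same for every convex body in every dimension.

## 3. Properties of polynomial spaces

### 3.1 Arbitrary measures

Nikolskii inequalities are classically derived from $\|\kappa_n\|_\infty$ (see Ditzian and Prymak (2016)). We need a variant with moments.

**Lemma 1.** *Let $x<1/2$, let $k$ be an integer and let $1\le\pi<p\le2k$. For all $P\in\Pi_n$,*

$$\|P\|_p\le W_{kn}(x)^{(1/\pi-1/p)/(1/2-x)}\,\|P\|_\pi .$$

For a finite-dimensional space $F$ of polynomials with orthonormal basis $(f_i)$, we put

$$\sigma_F(y)=\Big(\sum_i f_i(y)^2\Big)^{1/2}=\max\{|f(y)|:f\in F,\ \|f\|_2\le1\}.$$

The following result replaces the lower bound for sums of separated needlets in Willer (2009).

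**Theorem 6.** *Let $t>0$ and $D\ge1$. Let $S$ be a set of positive measure on which $t\le\kappa_n\le\kappa_{2n}\le Dt$. For every integer $1\le m\le1+t\mu(S)/4$ there is a subspace $F\subset\Pi_{2n}$ such that*

$$m/2\le\dim F\le m,\qquad\|\sigma_F\|_1\le5m\,(D/t)^{1/2}.$$

*Consequently $\|\sigma_F\|_p\ge c_D\,m^{1/2}(t/m)^{1/2-1/p}$ for all $p\ge2$.*

### 3.2 Convex bodies

We write $e_n(y,z)=\exp(-c\sqrt{n\rho(y,z)})$, where $c>0$ may change from line to line. The Lebesgue measure of a set $E$ is $|E|$.

**Theorem 7** (Dai and Prymak (2024), Theorems 2.1–2.3). *The following hold with constants depending only on $d$.*

(a) *$|P(y)-P(z)|\le C_*n\rho(y,z)\max_\Omega|P|$ for all $P\in\Pi_n$ and $y,z\in\Omega$.*

(b) *For all $z\in\Omega$ and $n\ge1$ there is $Q_{n,z}\in\Pi_n$ with $Q_{n,z}(z)=1$ and $0\le Q_{n,z}\le Ce_n(\cdot,z)$ on $\Omega$.*

(c) *$|B(z,2h)|\le4^d|B(z,h)|$ for all $z\in\Omega$ and $h>0$.*

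By (c), an $h$-separated set has at most $C\lambda^{2d}$ points in a ball of radius $\lambda h$, for $\lambda\ge1$. If $\mu$ is doubling and $Z$ is $1/n$-separated, summation over dyadic annuli gives

$$\int e_n(y,z)\,d\mu(y)\le C\mu(B(z,1/n)),\qquad\sum_{z\in Z}e_n(y,z)\le C. \tag{7}$$

**Lemma 2.** *Let $\mu$ be doubling on $\Omega$, and let $n\ge1$.*

1. *$\kappa_n(y)\asymp1/\mu(B(y,1/n))$ uniformly on $\Omega$, and $cn^\delta\le\kappa_n\le Cn^{1/\delta}$ for some $\delta>0$.*
2. *There is an integral operator $T_n$ which is the identity on $\Pi_n$ and whose kernel satisfies $T_n(y,\cdot)\in\Pi_{3n}$ and $|T_n(y,z)|\le C\min\{\kappa_n(y),\kappa_n(z)\}\,e_n(y,z)$.*
3. *For each $z\in\Omega$ there is $\psi_{n,z}\in\Pi_{Cn}$, orthogonal to $\Pi_n$, such that $|\psi_{n,z}|\le C\kappa_n(z)^{1/2}e_n(\cdot,z)$ on $\Omega$ and $\psi_{n,z}\ge\frac12\kappa_n(z)^{1/2}$ on $B(z,c/n)$.*

For doubling weights on an interval, the first assertion is due to Mastroianni and Totik (2000).

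## 4. Proof of the main result

Throughout this section $x=x_\theta$ and $\gamma=\gamma_\theta$.

### 4.1 Upper bound

We prove slightly more than Theorem 1. Assume that $W_n(x)\le Cn^{\gamma+\eta}$ for some $0\le\eta\le s/2$.

**Decomposition of $f$.** Let $f\in\mathcal F$. Under (A) put $g_j=\Lambda_jf$. Under (B) put $g_0=T_1f$ and $g_j=(T_{2^j}-T_{2^{j-1}})f$ for $j\ge1$. In the last expression we may subtract from $f$ its best approximation in $\Pi_{2^{j-1}}$. By (7) and Lemma 2, the $T_n$ are uniformly bounded on every $L^q(\mu)$, $1\le q\le\infty$, and $\|T_ng\|_\infty\le C\|\kappa_n\|_\infty^{1/\pi}\|g\|_\pi$.

In both cases, therefore, $f=\sum g_j$ in $L^1(\mu)$ and $\|g_j\|_\pi\le C2^{-js}$. Moreover $g_j(y)=(f,P_{j,y})$, where $P_{j,y}\in\Pi_{3\cdot2^j}$ and $\|P_{j,y}\|_2\le C\kappa_{2^j}(y)^{1/2}$. If $\pi<p$ and $k=\lceil p/2\rceil$, we also have

$$\|g_j\|_p\le C2^{-js}\|\kappa_{k2^j}\|_\infty^{1/\pi-1/p}. \tag{8}$$

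Under (A) this is Lemma 1 at the point $0$. Under (B) it follows by interpolation between $L^\pi$ and $L^\infty$.

There is $s'>0$, independent of $\eta$, such that

$$\|g_j\|_p\le C2^{-js'}. \tag{9}$$

This is clear if $p\le\pi$. If $\pi<p$, it follows under (B) from (8) and the condition on $s$. Under (A) we have $x<1/2$ and $\frac1\pi-\frac1p=\theta(\frac1\pi-x)\le\theta(\frac12-x)$. Lemma 1 and (3) then give

$$\|g_j\|_p\le C2^{-js}\,2^{j\theta(\gamma+\eta)}\le C2^{-j\theta s/2}.$$

**The estimator.** By (2), $|(f,P)|\le Cn^\nu\|P\|_2\|Kf\|_V$ for $P\in\Pi_n$ and $f\in U$. So there is $v_P\in V$, linear in $P$, with $(Kf,v_P)_V=(f,P)$ and $\|v_P\|_V\le Cn^\nu\|P\|_2$. The variable $\hat g_j(y)=Y(v_{P_{j,y}})$ is Gaussian with mean $g_j(y)$. Its standard deviation is at most

$$s_j(y)=C_0\,\varepsilon\,2^{j\nu}\kappa_{2^j}(y)^{1/2}.$$

We set

$$\hat f=\sum_{j\le J}\operatorname{sign}(\hat g_j)\,(|\hat g_j|-\lambda s_j)_+ .$$

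Soft thresholding of $g+z$ at level $h$ estimates $g$ with an error at most $\min(|g|,2h)+(|z|-h)_+$. Hence

$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le\sum_{j\le J}\big\|\min(|g_j|,2\lambda s_j)\big\|_p+Ce^{-\lambda^2/(4p)}\sum_{j\le J}\|s_j\|_p+\sum_{j>J}\|g_j\|_p. \tag{10}$$

**The main term.** We claim that

$$\big\|\min(|g_j|,2\lambda s_j)\big\|_p\le C\,2^{-js(1-\theta)}\big(\lambda\varepsilon2^{j(\nu+\gamma+\eta)}\big)^\theta=C(\lambda\varepsilon)^\theta2^{j\theta\eta}.$$

If $x\ge0$, this follows from $\min(a,b)\le a^{1-\theta}b^\theta$, Hölder's inequality and (3).

If $x<0$, then $\pi<p$ and $\theta<1-\pi/p$. Put $\kappa^*=\|\kappa_{k2^j}\|_\infty$ and $b=\lambda\varepsilon2^{j(s+\nu)}(\kappa^*)^{1/2-1/\pi}$. The left-hand side is at most $\|g_j\|_p$, and also at most $\|g_j\|_\pi^{\pi/p}\|2\lambda s_j\|_\infty^{1-\pi/p}$. By (8), it is therefore bounded by

$$C2^{-js}(\kappa^*)^{1/\pi-1/p}\min(1,b^{1-\pi/p}).$$

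The minimum is at most $b^\theta$. The resulting power of $\kappa^*$ is $\theta(\frac12-x)$, which proves the claim.

**Conclusion.** We have $\|s_j\|_p\le C\varepsilon2^{Cj}$. Under (A) this holds because $x\le1/p$, and under (B) by Lemma 2. Choose $J=J_0$ with $2^{-J_0s'}\asymp\varepsilon$, and let $\lambda$ be a large multiple of $\sqrt{\log(1/\varepsilon)}$. The last two terms of (10) are $O(\varepsilon)$, so

$$R_\varepsilon\le C\varepsilon^{\theta(1-\eta/s')}\log^{3/2}(1/\varepsilon). \tag{11}$$

The case $\eta=0$ is Theorem 1. ∎

One may also take $J=\lambda=\lceil\log^2(1/\varepsilon)\rceil$, and bound the terms $j>J_0$ of the first sum in (10) by (9). This estimator does not depend on $s,\pi,r,M,p$, and it satisfies (11) with $\log^3$ in place of $\log^{3/2}$.

### 4.2 Scheme of the lower bound

Let $\|\cdot\|_{\mathcal F}$ be the norm whose ball of radius $M$ is $\mathcal F$. Let $\omega_1,\omega_2,\dots$ be independent uniform random signs.

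**Lemma 3.** *Let $f_1,\dots,f_m$ be polynomials and let $\sigma=(\sum f_i^2)^{1/2}$. Suppose that, for some $n\ge1$ and $N>0$,*

* *Condition (i): $\|K\sum b_if_i\|_V\le C_1n^{-\nu}|b|$ for all $b\in\mathbb R^m$;*
* *Condition (ii): $\mathbb E\|\sum\omega_if_i\|_{\mathcal F}\le C_1n^sN$.*

*Then $R_\varepsilon\ge c\,\|\sigma\|_p\min(\varepsilon n^\nu,\,n^{-s}/N)$ for every $\varepsilon>0$, where $c$ depends only on $C_1$, $M$ and $p$.*

*Proof.* Let $\delta=\varepsilon n^\nu/C_1$ and $a=c_0\min(\varepsilon n^\nu,n^{-s}/N)$, with $c_0\le1/C_1$. We use the prior $f=a\sum\omega_if_i$.

Let $X=a\omega+\delta\xi'$, where $\xi'$ is standard Gaussian in $\mathbb R^m$. By (i), the map $G:b\mapsto K\sum b_if_i$ satisfies $\delta\|G\|\le\varepsilon$. We can therefore generate $Y$ by adding to $GX$ an independent Gaussian process with covariance $\varepsilon^2I-\delta^2GG^*$.

Let $\omega'$ be a second draw from the law of $\omega$ given $X$, conditionally independent of everything else. Put $f'=a\sum\omega_i'f_i$. The pairs $(f,Y)$ and $(f',Y)$ have the same law. The variables $\omega_i-\omega_i'$ are independent, symmetric and take values in $\{0,\pm2\}$. Since $a\le\delta$, they are nonzero with probability bounded below by an absolute constant.

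Khintchine's inequality at each point, together with Minkowski's inequality, gives

$$\mathbb E\|f-f'\|_p^p\ge c\,a^p\|\sigma\|_p^p,\qquad\mathbb E\|f-f'\|_p^{2p}\le C\,a^{2p}\|\sigma\|_p^{2p}.$$

By the Paley–Zygmund inequality, $\|f-f'\|_p\ge2c_1a\|\sigma\|_p$ with probability at least $4c_1$, where $c_1$ depends only on $p$. So any estimator satisfies $\|\hat f-f\|_p\ge c_1a\|\sigma\|_p$ with probability at least $2c_1$.

By (ii) and Markov's inequality, $f\notin\mathcal F$ has probability at most $c_1$ if $c_0$ is small. Hence for some $f\in\mathcal F$ this error occurs with $P_f$-probability at least $c_1$. ∎

We now assume that $R_\varepsilon\le C\varepsilon^\theta$ for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$. To prove Theorem 2 it suffices to establish three facts:

* $\|\kappa_n\|_\infty$ grows at most polynomially;
* if $x\le0$, then $\|\kappa_n\|_\infty^{1/2-x}\le Cn^\gamma$;
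* if $x>0$, then $t^{1/2}\mu(t\le\kappa_n<2t)^x\le Cn^\gamma$ for all $t\ge1$.

Indeed, when $x>0$, summing over the $O(\log n)$ relevant dyadic values of $t$ gives $\int\kappa_n^{1/(2x)}d\mu\le Cn^{\gamma/x}\log n$.

### 4.3 Arbitrary measures

Assume (A). For a finite-dimensional space $E$ of polynomials, let

$$\Gamma_m(E)=\max\{\|\sigma_F\|_p:\ F\subset E,\ \dim F\le m\}.$$

We bound $\Gamma_m(\Pi_n)$ from above by Lemma 3, and from below by Theorem 6.

**Step 1: one band of degrees.** Let $U_0=\Pi_0$. For $j\ge1$, let $U_j$ be the sum of the ranges of $\mathrm{proj}_n$ over $2^{j-2}<n<2^j$. Each $\Lambda_l$ is a contraction of $U$ with range in $U_l$. It maps $U_j$ into itself, and it vanishes on $U_j$ when $|l-j|\ge2$. If $(f_i)$ is an orthonormal basis of a space $F$, then pointwise

$$\Big(\sum_i(\Lambda_lf_i)^2\Big)^{1/2}=\max_{|b|\le1}\Big|\Lambda_l\sum_ib_if_i\Big|\le\sigma_{\Lambda_lF}. \tag{12}$$

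Let $F\subset U_j$ attain $\Gamma=\Gamma_m(U_j)\ge1$. Define $\tau\in[0,1]$ by $\frac1\pi=\frac\tau2+\frac{1-\tau}p$, with $\tau=0$ if $\pi=p$. The space $\Lambda_lF$ lies in $U_j$ and has dimension at most $m$. Hence $\|\sigma_{\Lambda_lF}\|_p\le\Gamma$ and $\|\sigma_{\Lambda_lF}\|_2\le m^{1/2}$, and Hölder's inequality gives

$$\|\sigma_{\Lambda_lF}\|_\pi\le N:=m^{\tau/2}\Gamma^{1-\tau}.$$

By (2), (12) and Khintchine's inequality, an orthonormal basis of $F$ satisfies both conditions of Lemma 3, with $n=2^j$ and this $N$.

We apply the lemma at $\varepsilon=\varepsilon_02^{-j(s+\nu)}/N\le\varepsilon_0$. Using (3), we obtain $\Gamma\le C2^{j\theta\gamma}N^{1-\theta}$. Solving for $\Gamma$ gives

$$\Gamma_m(U_j)\le C\,2^{j\gamma\chi}\,m^{(1-\chi)/2},\qquad\chi=\frac\theta{\theta+\tau(1-\theta)} .$$

**Step 2: all the bands.** On $\Pi_n$ the identity equals $\sum_{2^j<4n}\Lambda_j$. By (12) and the triangle inequality,

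$$\Gamma_m(\Pi_n)\le\sum_{2^j<4n}\Gamma_m(U_j)\le Cn^{\gamma\chi}m^{(1-\chi)/2}.$$

If $\pi=p$, then $\chi=1$ and $x=1/p$. Taking $m=\dim\Pi_n$ proves Theorem 2 in this case.

Let now $\pi<p$. Then $x<1/2$, and (3) gives $\chi(\frac12-x)=\frac12-\frac1p$. We compare the bound for $\Gamma_m(\Pi_{2n})$ with Theorem 6. For all $n,t,S,m$ as in that theorem, this gives

$$t^{1/2}(m/t)^x\le C_D\,n^\gamma. \tag{13}$$

**Step 3: removing the condition $\kappa_{2n}\le Dt$.** Fix $D=2^{d+2\gamma+1}$. Suppose that $S=\{\kappa_n\ge t\}$ has positive measure, and put $n_i=2^in$ and $t_i=D^it$. Let $S_i$ be the set of $y\in S$ for which $i\ge0$ is the first index with $\kappa_{n_{i+1}}(y)<t_{i+1}$.

By Markov's inequality, $\mu(\kappa_{n_i}\ge t_i)\le\dim\Pi_{n_i}/t_i$, which tends to $0$ because $D>2^d$. So the sets $S_i$ cover $S$ up to a null set, and $\mu(S_i)\ge2^{-i-1}\mu(S)$ for some $i$. On this $S_i$ we have $t_i\le\kappa_{n_i}\le\kappa_{2n_i}\le Dt_i$. Thus (13) applies to $n_i$, $t_i$ and $S_i$.

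With $m=1$ it gives $(D^it)^{1/2-x}\le C(2^in)^\gamma$. If $x\le0$, then $D^{1/2-x}\ge2^\gamma$. If $0<x<1/2$, we enlarge $D$ from the start so that this inequality also holds. In both cases $t^{1/2-x}\le Cn^\gamma$. Letting $t$ increase to $\|\kappa_n\|_\infty$ proves the first two facts.

If $x>0$, we take $m=1+\lfloor t_i\mu(S_i)/4\rfloor$ and obtain

$$D^{i/2}\,2^{-ix}\,t^{1/2}\mu(S)^x\le C\,2^{i\gamma}n^\gamma .$$

Since $D^{1/2}\ge2^{\gamma+x}$, this gives the third fact. Theorem 2 is proved under (A). ∎

### 4.4 Doubling measures

Assume (B). Let $Z$ be a $1/n$-separated subset of $S=\{t\le\kappa_n<2t\}$ with $m\ge1$ points. By Lemma 2 and (7),

$$\Big\|\sum_{z\in Z}b_z\psi_{n,z}\Big\|_q\le Ct^{1/2-1/q}\|b\|_{\ell^q}$$

for $q=1$ and $q=\infty$. By interpolation this holds for all $q$ in between.

The $\psi_{n,z}$ lie in $\Pi_{Cn}$ and are orthogonal to $\Pi_n$. The cases $q=2$ and $q=\pi$ therefore give the two conditions of Lemma 3, with $N=t^{1/2}(m/t)^{1/\pi}$. For small $c$ the balls $B(z,c/n)$ are disjoint and have measure of order $1/t$, so $\|\sigma\|_p\ge ct^{1/2}(m/t)^{1/p}$. Hence, for every $\varepsilon>0$,

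$$R_\varepsilon\ge c\,(m/t)^{1/p}\min\big\{\varepsilon n^\nu t^{1/2},\ n^{-s}(m/t)^{-1/\pi}\big\}. \tag{14}$$

Under (B), the proof of (9) did not use the hypothesis on $W_n(x)$. So $\mathcal F$ is bounded in $L^p(\mu)$, and $R_\varepsilon\le C\varepsilon^\theta$ holds for all $\varepsilon>0$. We choose $\varepsilon$ to make the two terms in (14) equal, and obtain

$$t^{1/2}(m/t)^x\le Cn^\gamma.$$

The first fact is contained in Lemma 2. The second follows by taking $m=1$. For the third we take $Z$ maximal in $S$, so that $m/t\ge c\mu(S)$. This completes the proof of Theorem 2. ∎

### 4.5 Proof of Theorem 3

If $w(x_\theta)\le\gamma_\theta$, then (11) holds for every small $\eta>0$. Hence $\zeta\ge\theta$, and the last estimator of Section 4.1 attains every exponent below $\theta$.

Conversely, if $0<\theta<\min(\zeta,\frac s{s+\nu})$, then Theorem 2 gives $w(x_\theta)\le\gamma_\theta$. It remains to see that $\zeta<s/(s+\nu)$. As $\theta$ increases to $s/(s+\nu)$, $\gamma_\theta$ tends to $0$, while $w(x_\theta)$ stays bounded away from $0$. Under (B) this follows from Lemma 2. Under (A) it follows from $W_n(x_\theta)\ge W_n(1/2)=(\dim\Pi_n)^{1/2}\ge n^{1/2}$. ∎

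## 5. Appendix

**Proof of Theorem 6.** For $y\in S$ let $u_y=L_n(y,\cdot)^2/\kappa_n(y)$. This polynomial lies in $\Pi_{2n}$, and $\|u_y\|_1=1$. Put $N=t\mu(S)$. We first show that every subspace $E\subset\Pi_{2n}$ of dimension $k\le N/4$ satisfies

$$\Delta:=\sup_{y\in S}\ \mathrm{dist}_{L^2(\mu)}(u_y,E)\ \ge\ \Delta_0:=\tfrac13(t/D)^{1/2}. \tag{15}$$

Consider on $S\times S$ the kernel

$$H(y,z)=u_y(z)\frac t{\kappa_n(z)}=\frac{t\,L_n(y,z)^2}{\kappa_n(y)\kappa_n(z)} .$$

We have $0\le H\le t$, $H(y,y)=t$ and $\int_SH(y,z)\,d\mu(z)\le1$. So the diagonal of $H$ has integral $N$, and the Hilbert–Schmidt norm of $H$ on $L^2(S,\mu)$ is at most $N^{1/2}$.

Split $u_y$ into its orthogonal projection on $E$ and a remainder $r_y\in\Pi_{2n}$. This splits $H$ into $H_1+H_2$, where $H_2(y,z)=r_y(z)\,t/\kappa_n(z)$. Since $\|r_y\|_2\le\Delta$,

$$\|H_2\|_{HS}\le\Delta\,(N/t)^{1/2},\qquad|H_2(y,y)|\le\Delta\,\kappa_{2n}(y)^{1/2}\le\Delta(Dt)^{1/2}.$$

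The kernel $H_1$ is a sum of $k$ products of a function of $y$ and a function of $z$. The integral of its diagonal is thus the trace of an operator of rank at most $k$, and is at most $k^{1/2}\|H_1\|_{HS}$. Therefore

$$N\le(kN)^{1/2}\big(1+\Delta t^{-1/2}\big)+N\Delta(D/t)^{1/2}\le\frac N2+\frac32N\Delta(D/t)^{1/2},$$

which is (15).

The closure of $\{u_y:y\in S\}$ is compact, being bounded in a finite-dimensional space. Choose in it $v_1,\dots,v_m$ which maximize the determinant of their Gram matrix $G$. Since $m-1\le N/4$, (15) shows that this determinant is positive. By maximality and (15), each $v_i$ is at distance at least $\Delta_0$ from the span of the others.

The inverse squares of these distances are the diagonal entries of $G^{-1}$. Hence $\operatorname{tr}G^{-1}\le m\Delta_0^{-2}$, and at least $m/2$ eigenvalues $\lambda_l$ of $G$ satisfy $\lambda_l\ge\Delta_0^2/2$.

Diagonalizing $G$ gives orthonormal polynomials $f_l\in\Pi_{2n}$ with $\sum_iv_i^2=\sum_l\lambda_lf_l^2$. Let $F$ be spanned by the $f_l$ for which $\lambda_l\ge\Delta_0^2/2$. Then $\sigma_F\le\sqrt2\,\Delta_0^{-1}\sum|v_i|$, and so $\|\sigma_F\|_1\le5m(D/t)^{1/2}$.

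Finally $\|\sigma_F\|_2^2=\dim F\ge m/2$. The last assertion follows from Hölder's inequality in the form

$$\|\sigma_F\|_p\ge\|\sigma_F\|_2\big(\|\sigma_F\|_2/\|\sigma_F\|_1\big)^{1-2/p}.\qquad∎$$

**Proof of Lemma 1.** The number $W_{kn}(x)^{1/(1/2-x)}$ is the same for all $x\le0$. We may thus assume $0\le x<1/2$, $W=W_{kn}(x)<\infty$ and $P\ne0$. From $|P^k|\le\kappa_{kn}^{1/2}\|P^k\|_2$ we get $\|P\|_{k/x}\le W^{1/k}\|P\|_{2k}$.

Hence the convex function $a\mapsto\log\|P\|_{1/a}$ has mean slope at least $-(\log W)/(\frac12-x)$ on $[\frac xk,\frac1{2k}]$. The same bound holds on $[\frac1p,\frac1\pi]$, which lies to the right of that interval. ∎

**Proof of Lemma 2.** Write $m_n(y)=\mu(B(y,1/n))$. Doubling gives

$$m_n(y)\le C(1+n\rho(y,z))^Cm_n(z). \tag{16}$$

Since $\Omega$ is connected, it also gives reverse doubling: for some $\delta>0$, $m_{bn}\le Cb^{-\delta}m_n$ for all $b,n\ge1$ (Heinonen (2001), Chapter 13).

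*Part 1.* By (7), $\kappa_n(y)\ge\|Q_{n,y}\|_2^{-2}\ge c/m_n(y)$. Conversely, let $P\in\Pi_n$ with $\|P\|_2=1$, and let $z$ maximize $|PQ_{n,y}|$ on $\Omega$. By Theorem 7(a), $|PQ_{n,y}|\ge|P(y)|/2$ on $B(z,c/n)$. Integrating over this ball gives $P(y)^2m_n(z)\le Ce_n(y,z)$. By (16), $P(y)^2\le C/m_n(y)$. The two power bounds follow from doubling and reverse doubling, after decreasing $\delta$.

*Part 2.* We may take $Q_{n,y}$ measurable in $y$. To do so, replace it by $Q_{n,y'}/Q_{n,y'}(y)$, where $y'$ is the first point of a fixed finite $c/n$-net within distance $c/n$ of $y$. For small $c$ the denominator is at least $1/2$, by Theorem 7(a). Put

$$T_n(y,z)=L_{2n}(y,z)\,Q_{n,y}(z).$$

If $P\in\Pi_n$, then $PQ_{n,y}\in\Pi_{2n}$, so $T_nP(y)=P(y)$. The kernel bound follows from $L_{2n}(y,z)^2\le\kappa_{2n}(y)\kappa_{2n}(z)$, Part 1 and (16).

*Part 3.* By Part 1 and reverse doubling, there is an integer $b>2$ with $\kappa_{bn}\ge2\kappa_{2n}$ for all $n$. Put

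$$\psi_{n,z}=\kappa_n(z)^{-1/2}\,Q_{n,z}\cdot\big(L_{bn}(z,\cdot)-L_{2n}(z,\cdot)\big).$$

The last factor is orthogonal to $\Pi_{2n}$, so $\psi_{n,z}$ is orthogonal to $\Pi_n$. The upper bound follows as in Part 2. Finally $\psi_{n,z}(z)\ge\kappa_n(z)^{1/2}$, and Theorem 7(a) gives the lower bound on $B(z,c/n)$. ∎

**Proof of Theorem 4.** Put $q=1/(2x)\ge1$ and fix $0<\eta<1$. A quantity is called negligible if it is uniformly $O(n^{-k})$ for every $k$.

*Lower bound.* Let $Z$ be $h$-separated and let $n=\lceil h^{-1-\eta}\rceil$. The balls $B_z=B(z,h/3)$, $z\in Z$, are disjoint. The polynomial $Q_{n,z}$ is negligible outside $B_z$. It is at least $1/2$ on $B(z,c/n)$, so $\|Q_{n,z}\|_2^2\ge cn^{-D}$.

Since $\kappa_n\ge Q_{n,z}^2/\|Q_{n,z}\|_2^2$, we get $\int_{B_z}\kappa_n\,d\mu\ge1/2$ for small $h$. Hölder's inequality then gives

$$\int\kappa_n^q\,d\mu\ge2^{-q}\sum_{z\in Z}\mu(B(z,h))^{1-q},\qquad\|\kappa_n\|_\infty\ge\frac1{2\mu(B(z,h))}.$$

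*Upper bound.* Let $h=1/(8C_*n)$, and let $Z$ be a maximal $h$-separated set. By Theorem 7(a), every element of $\Pi_{2n}$ has absolute value at least half its sup norm on some ball $B(z,h)$ with $z\in Z$. In particular, if $P\in\Pi_n$ and $\|P\|_2=1$, then $\|P\|_\infty\le Cn^{D/2}$.

We apply the same observation to $PQ_{n,y}$. It gives a point $z\in Z$ such that

$$|P(y)|\le2|P(z)|\,Q_{n,y}(z)\qquad\text{and}\qquad P(y)^2\le C/\mu(B(z,h)).$$

Let $z_0\in Z$ and $y\in B(z_0,h)$, and put $Z(z_0)=Z\cap B(z_0,n^{\eta-1})$. This set has at most $Cn^{2d\eta}$ points. If $z\notin Z(z_0)$, the first inequality shows that $P(y)$ is negligible. Hence

$$\kappa_n\le C\max_{z\in Z(z_0)}\mu(B(z,h))^{-1}\quad\text{on }B(z_0,h).$$

The first inequality also shows that $P$ is negligible on $B(z_0,h)$ whenever it vanishes on $Z(z_0)$. There is an orthonormal basis of $\Pi_n$ in which all but at most $\#Z(z_0)$ elements vanish on $Z(z_0)$. It follows that $\int_{B(z_0,h)}\kappa_n\,d\mu\le Cn^{2d\eta}$.

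We write $\kappa_n^q=\kappa_n\cdot\kappa_n^{q-1}$ and sum over $z_0$. This gives

$$\int\kappa_n^q\,d\mu\le Cn^{4d\eta}\sum_{z\in Z}\mu(B(z,h))^{1-q},\qquad\|\kappa_n\|_\infty\le C\max_{z\in Z}\mu(B(z,h))^{-1}.$$

The theorem follows on letting $\eta\to0$. ∎

**Proof of Theorem 5.** Put $h=1/n$, with $n\ge2$. By Theorem 7(c) and Lemma 2, $\kappa_n(y)\asymp|B(y,h)|^{-1}$, with constants depending only on $d$.

*Step 1: a convex potential.* For $\delta>0$ let

$$\Phi_\delta(y)=\delta\log\int_{|u|\le1}e^{-\ell_u(y)/\delta}\,du .$$

Give $u$ the probability density proportional to the integrand. Then $\nabla\Phi_\delta=\mathbb Eu$ has norm at most $1$, and $\nabla^2\Phi_\delta=\mathrm{Cov}(u)/\delta$ is positive definite.

Let $y\in\Omega$, and let $u_0$ be a unit vector with $\ell_{u_0}(y)\le\delta$. We claim that

$$\mathrm{Var}(u\cdot v)\ge c_d\,(u_0\cdot v)^2\qquad\text{for all }v\in\mathbb R^d. \tag{17}$$

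The function $u\mapsto\ell_u(y)$ is convex, nonnegative and zero at the origin. For $u_1\in\{0,u_0\}$, the map $u\mapsto(u+u_1)/2$ therefore sends the unit ball into itself and increases $\ell_u(y)$ by at most $\delta/2$. A change of variables gives, for every $g\ge0$,

$$\mathbb Eg(u)\ge2^{-d}e^{-1/2}\,\mathbb Eg\big((u+u_1)/2\big).$$

Take $g(u)=((u-\bar u)\cdot v)^2$, where $\bar u=\mathbb Eu$. Then $g(u/2)+g((u+u_0)/2)\ge(u_0\cdot v)^2/8$. Adding the inequalities for the two values of $u_1$ proves (17).

*Step 2: proof of (5).* Let $\Om'=(1-h^2)\Omega$, which we denote by $\Omega'$. For $y\in\Omega'$ and $|u|=1$ we have $h^2\le\ell_u(y)\le2d$. Let $\Phi$ be the sum of the $\Phi_\delta$ over $\delta=2^ih^2\le4d$, $i\ge0$. This sum has at most $C\log n$ terms.

For each unit vector $u$, one of these $\delta$ lies in $[\ell_u(y),2\ell_u(y)]$. By (17),

$$v^{T}\nabla^2\Phi(y)\,v\ge c\,\frac{(u\cdot v)^2}{\ell_u(y)},\qquad y\in\Omega',\ |u|=1.$$

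Suppose that $v^T\nabla^2\Phi(y)v\le ch^2$. Then $|u\cdot v|\le h\,\ell_u(y)^{1/2}\le\ell_u(y)$ for every unit vector $u$. Since $\ell_u(y+v)=\ell_u(y)-u\cdot v$, it follows that $y+v\in\Omega$ and $\rho(y,y+v)\le h$. So $B(y,h)$ contains a translate of this ellipsoid, and

$$|B(y,h)|^{-2}\le Ch^{-2d}\det\nabla^2\Phi(y),\qquad y\in\Omega'.$$

The map $\nabla\Phi$ is injective, and its image lies in a ball of radius $C\log n$. Therefore $\int\det\nabla^2\Phi\le C(\log n)^d$.

Finally, $\rho(y,z)\le|y-z|^{1/2}$ gives $\rho(y,(1-h^2)y)\le h\sqrt d$ for $y\in\Omega$. By doubling, $|B(y,h)|\asymp|B((1-h^2)y,h)|$. The integral of $|B(y,h)|^{-2}$ over $\Omega$ is thus bounded by a constant times its integral over $\Omega'$. This proves (5).

*Step 3: bounds for $w$.* Theorem 7(c) gives $\kappa_n\le Cn^{2d}$. Since $|y-z|\le2\sqrt{2d}\,\rho(y,z)$, the set $B(y,h)$ lies in a Euclidean ball of radius $Ch$. Hence $\kappa_n\ge cn^d$.

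If $y\in\Omega\setminus\Omega'$, then $\ell_u(y)\le dh^2$ for some unit vector $u$. In that case $B(y,h)$ also lies in a slab of width $Ch^2$. So $\kappa_n\ge cn^{d+1}$ on a set of measure at least $n^{-2}$.

Together with (5), these bounds give $w(x)=d/2$ for $x\ge1/4$. By Hölder's inequality $w$ is convex on $[0,1/4]$. Using also $w(x)=w(0)(1-2x)$ for $x\le0$, we obtain for all real $x$

$$\max\big\{\tfrac d2,\ \tfrac{d+1}2-2x,\ \tfrac{d+1}2-(d+1)x\big\}\le w(x)\le\max\big\{\tfrac d2,\ d-2dx\big\}. \tag{18}$$

The bounds on $\zeta$ follow from (4).

Let $\theta^*=s/(s+\nu+d/2)$, so that $\gamma_{\theta^*}=d/2$. If $x_{\theta^*}\ge1/4$, then $\zeta=\theta^*$. Otherwise (18) gives $w(x_\theta)>\gamma_\theta$ for all $\theta$ near or above $\theta^*$, and $\zeta<\theta^*$. By (3), the inequality $x_{\theta^*}\ge1/4$ is condition (6).

*Step 4: cases of equality.* Let $\Omega$ be a polytope, and let $y\in\Omega$ be within Euclidean distance $h^2$ of a vertex. Then $B(y,h)$ lies in $d$ slabs of width $Ch^2$ with fixed independent normals. Hence $\kappa_n\ge cn^{2d}$ on a set of measure at least $cn^{-2d}$, and the upper bound in (18) is attained.

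For a Euclidean ball, $\|\kappa_n\|_\infty\le Cn^{d+1}$ (see Ditzian and Prymak (2016)). By the extremal definition of $\kappa_n$, the same bound holds when $\Omega$ is a union of balls of a fixed radius. Then $w(0)=(d+1)/2$, and convexity shows that the lower bound in (18) is attained. ∎

## References

- G. Cleanthous, A. Georgiadis, G. Kerkyacharian, P. Petrushev, and D. Picard. Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli*, 26:1832–1862, 2020.
- F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.*, 24, 2024. Theorem numbers refer to arXiv:2205.14111.
- Z. Ditzian and A. Prymak. On Nikol'skii inequalities for domains in $\mathbb R^d$. *Constr. Approx.*, 44:23–51, 2016.
- D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.
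- D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, 57:301–369, 1995.
- M. Dubiner. The theory of multi-dimensional polynomial approximation. *J. Anal. Math.*, 67:39–116, 1995.
- J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.
- I. M. Johnstone, G. Kerkyacharian, D. Picard, and M. Raimondo. Wavelet deconvolution in a periodic setting. *J. Roy. Statist. Soc. Ser. B*, 66:547–573, 2004.
- G. Kerkyacharian, G. Kyriazis, E. Le Pennec, P. Petrushev, and D. Picard. Inversion of noisy Radon transform by SVD based needlets. *Appl. Comput. Harmon. Anal.*, 28:24–45, 2010.
- G. Kerkyacharian, E. Le Pennec, and D. Picard. Radon needlet thresholding. *Bernoulli*, 18:391–433, 2012.
- G. Kerkyacharian, P. Petrushev, D. Picard, and T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.*, 1:30–76, 2007.
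- B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16:1274–1290, 2006.
- O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947, 1997.
- G. Mastroianni and V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, 16:37–71, 2000.
- P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. *J. Approx. Theory*, 48:3–167, 1986.
- M. Pensky. Spatially inhomogeneous linear inverse problems with possible singularities. *Ann. Statist.*, 41:2668–2697, 2013.
- P. Petrushev and Y. Xu. Localized polynomial frames on the interval with Jacobi weights. *J. Fourier Anal. Appl.*, 11:557–575, 2005.
- T. Willer. Optimal bounds for inverse problems with Jacobi-type eigenfunctions. *Statist. Sinica*, 19:785–800, 2009.
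- Y. Xu. Highly localized kernels on space of homogeneous type. arXiv:2406.16345, 2024.
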